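# WHICH ALLOCATION RULES CAN A UNICAST RESOLVENT ALGORITHM COMPUTE, AND HOW FAST?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Iiduka's unicast algorithm, $K$ users pass one vector around a ring, and each applies the resolvent of a private monotone operator. We determine what this architecture can compute when the operators may vary with the lap number. All transmitted points are required to converge, from every starting point and lap. In a Hilbert space of dimension at least two, with compact spaces of private data and continuous dependence on the data, the computable allocation rules are exactly the pointwise limits of continuous maps. In $\mathbb{R}^d$, $d\ge2$, a single algorithm finds the global maximizer, whenever it is unique, of a sum of upper semicontinuous utilities over an intersection of compact sets, on rings of every size. For finite data sets and $K\ge2$, the optimal worst-case exponent of convergence is $1/(2K-2)$ in the plane and $1/(2\lceil\log_2K\rceil)$ in each finite dimension $d\ge3$. Universality fails on the line. For proximal mappings of convex functions, it holds exactly in infinite dimensions.

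*Key words and phrases.* Monotone operator, resolvent, decentralized algorithm, network resource allocation, nonconcave utility, commutator, optimal convergence rate.

## 1. Introduction

Suppose that users $i\in I:=\{1,\dots,K\}$ share a network resource, and that allocations are points of a real Hilbert space $H$. User $i$ has a private utility function $\mathcal U^{(i)}$ and a private feasible set $C^{(i)}$. The usual goal is the following.

**Problem 1.1** (Network resource allocation problem)**.**
$$\text{Maximize }\sum_{i\in I}\mathcal U^{(i)}(x)\ \text{ subject to }\ x\in\bigcap_{i\in I}C^{(i)}.$$

Iiduka [12], following his broadcast algorithm [11], treated this problem on a ring in which each user transmits to one neighbor. In lap $n$, user $i$ receives a point $x$ and forwards the solution $y$ of
$$y=P_{C^{(i)}}\big(x-\alpha_nA^{(i)}(y)\big).\tag{1.1}$$
Here $P_{C^{(i)}}$ is the metric projection, $A^{(i)}=-\nabla\mathcal U^{(i)}$, and the common step sizes $\alpha_n$ decrease to zero and have infinite sum. For strictly monotone hemicontinuous operators and bounded closed convex sets with a common point, he proved that weighted means of the transmitted points converge weakly to the solution of the variational inequality for $\sum_iA^{(i)}$. Related incremental methods appear in [5, 17].

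A centralized operator can do much more than this. It can maximize nonconcave utilities, select a max–min fair allocation, or find an equilibrium of a nonmonotone game. A ring seems poorly equipped for such tasks. Its only state is the current allocation, which must settle down. Every step is nonexpansive, so a small signal hidden in the allocation cannot be amplified. This raises the following question.

**Problem 1.2.** Let each user choose its monotone operator from its own data and the lap number. Which functions of all users' data can be the limit of the transmitted points, and at what rate?

We answer this question under the requirement that all transmitted points converge strongly, from every starting point and every starting lap.

1. **Universality.** If $\dim H\ge2$ and the data range over compact metric spaces, then every pointwise limit of continuous rules is computable, using affine strongly monotone operators. No other rule is computable by an algorithm that depends continuously on the data (Theorem 3.4).
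2. **Nonconcave allocation.** In $\mathbb R^d$, $d\ge2$, one algorithm solves every uniquely solvable instance of Problem 1.1 with upper semicontinuous utilities and compact sets. The users need not know their positions or the size of the ring (Corollary 4.2).
3. **Optimal rate.** For finite data sets and $K\ge2$, every rule with values in $\mathbb R^d$ is computable with error $O(n^{-1/(2\kappa)})$, where
$$\kappa:=\begin{cases}K-1&(d=2),\\ \lceil\log_2K\rceil&(d\ge3).\end{cases}\tag{1.2}$$
For some rules no larger exponent is possible, even with arbitrary nonlinear maximal monotone operators (Theorems 3.6 and 3.7).
4. **Limits of universality.** For $K\ge2$, universality fails on the line. If users take only proximal steps for concave utilities, it fails in every finite dimension and holds in infinite dimensions (Theorems 3.4 and 3.7).

Thus, in finite dimensions, passing from utilities to monotone operators changes what the ring can compute. The reason is that monotone operators can generate rotations. The two cases in (1.2) arise because rotations of the plane commute and rotations of space do not.

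Earlier work addresses different questions. Ryu [18] and Malitsky and Tam [14] bound the number of vectors that a stationary resolvent splitting must store. Function computation by anonymous agents with local memory is studied in [10]. Decentralized nonconvex methods reach stationary points [7], or use annealing noise to approach global minimizers in probability [19]. We know of no earlier characterization or optimal rate for Problem 1.2.

Our constructions use several known ideas. Barrington [2] computed conjunctions by group commutators, and the role of solvability in such computations is studied in [3]. Small rotations are written as balanced commutators in the Solovay–Kitaev algorithm [6]. Ensemble control uses Lie brackets to produce polynomials in unknown parameters [13]. The closest work in optimization is [15], where Lie brackets supply missing communication links in convex problems. The main difficulty here is the lower bound, which must cover all nonlinear resolvents.

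Section 2 collects preliminary facts. Section 3 states the model and proves the theorems. Section 4 treats nonconcave resource allocation, and Section 5 concludes.

## 2. Mathematical preliminaries

### 2.1. Monotone Operators and Resolvents

We write $\mathrm{Id}$ for the identity and $B_R$ for the closed ball of radius $R$ about the origin. The following facts are standard [4].

**Proposition 2.1.**

(i) *The resolvent $T=(\mathrm{Id}+A)^{-1}$ of a maximal monotone operator is defined on all of $H$, and*
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.\tag{2.1}$$
*If $A$ is $\mu$-strongly monotone, then $T$ is $(1+\mu)^{-1}$-Lipschitz.*

(ii) (Moreau) *A mapping is a proximal mapping, that is, the resolvent of the subdifferential of a proper lower semicontinuous convex function, if and only if it is nonexpansive and is the gradient of a convex function.*

(iii) *If $T$ is nonexpansive, then $\mathrm{Id}-T$ is monotone.*

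The next estimate is a form of the fact that monotone maps have bounded variation [1].

**Proposition 2.2.** *Let $u\colon\mathbb R^d\to\mathbb R^d$ be monotone and Lipschitz, with $\|u\|\le\varepsilon$ on $B_4$. For $0<\eta\le1/(2\sqrt d)$,*
$$\int_{B_2}\sup_{\|z-y\|\le\eta}\|u(z)-u(y)\|\,dy\le c_d\,\eta\varepsilon,$$
*where $c_d$ depends only on $d$.*

*Proof.* By scaling, assume that $\varepsilon=1$. The map $\mathrm{Id}+u$ is injective and sends $B_3$ into $B_4$. All singular values of its derivative are at least one, so $\|\mathrm{Id}+Du\|\le|\det(\mathrm{Id}+Du)|$. The area formula therefore bounds $\int_{B_3}\|Du\|$ by a constant.

Put $\rho:=2\sqrt d\,\eta$ and $\Delta:=u(z)-u(y)$. Choose a signed coordinate vector $w$ with $\langle\Delta,w\rangle\ge\|\Delta\|/\sqrt d$, and let $y':=y+\rho w$. By monotonicity,
$$\eta\|\Delta\|\le\langle\Delta,y'-z\rangle\le\langle u(y')-u(y),y'-z\rangle\le(\rho+\eta)\|u(y')-u(y)\|.$$
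Sum over the $2d$ choices of $w$, and use $\int_{B_2}\|u(y+\rho w)-u(y)\|\,dy\le\rho\int_{B_3}\|Du\|$. □

### 2.2. Rigid Motions

We identify a rigid motion $x\mapsto Qx+b$, $Q\in SO(d)$, with the matrix $\left(\begin{smallmatrix}Q&b\\0&1\end{smallmatrix}\right)$. A *rotation* turns one two-dimensional linear subspace and fixes its orthogonal complement. The *size* of a rotation is its absolute angle, and the size of a translation is its length. Put $[a,b]:=aba^{-1}b^{-1}$.

**Proposition 2.3.** *Let $r>0$ be sufficiently small.*

(i) *If $d\ge2$, every translation of size at most $r^2/2$ equals $[a,b]$ for a rotation $a$ and a translation $b$ of sizes at most $r$.*

(ii) *If $d\ge3$, every rotation of size at most $r^2/2$ is a commutator of two rotations of sizes at most $r$.*

*Proof.* (i) For translation by $w$, let $a=Q$ have angle $r$ in a plane containing $w$. Let $b$ translate by the vector $u$ of that plane with $Qu-u=w$. Then $\|u\|=\|w\|/(2\sin(r/2))\le r$.

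(ii) In a three-dimensional subspace, the commutator of rotations by $s$ about perpendicular axes is a rotation by $s^2+O(s^3)$. As $s$ ranges over $[0,r]$, every angle in $[0,r^2/2]$ occurs. Conjugation by an orthogonal map gives the required plane and orientation. □

### 2.3. Functions of Several Users' Data

Let $\Theta=\prod_{i\in I}\Theta_i$ be finite. For a vector- or matrix-valued function $f$ on $\Theta$, put $|f|:=\max_\theta\|f(\theta)\|$. We say that $f$ has *degree at most $m$* if it is a sum of functions that each depend on at most $m$ coordinates. Let $E_i$ denote averaging over coordinate $i$. The Hoeffding decomposition (see [8]) is
$$f=\sum_{m=0}^Kf^{[m]},\qquad f^{[m]}:=\sum_{S\subset I,\ \#S=m}\ \prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i\,f.$$
We use the following immediate properties.

- We have $|f^{[m]}|\le3^K|f|$, and $f^{[m]}$ has degree at most $m$.
- If $f$ has degree less than $m$, then $f^{[m]}=0$.
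- The degree of a product is at most the sum of the degrees.

## 3. Unicast decentralized algorithm for computing allocation rules

### 3.1. System Model, Assumptions, and Problem Formulation

**Assumption 3.1.**

(A1) User $i$ has a private *type* $\theta_i\in\Theta_i$, for example a utility function together with a feasible set. We call $\theta\in\Theta:=\prod_i\Theta_i$ a *profile*.

(A2) The users form a one-way ring. They store no earlier messages.

(A3) All users know the lap number $n\ge0$ and step sizes $\alpha_n\in(0,1]$ with $\sum_n\alpha_n=\infty$.

A *scheme* assigns a maximal monotone operator $A_n^{(i)}(t)$ on $H$ to every lap $n$, user $i$, and type $t\in\Theta_i$. It is fixed before the profile is known. A *utility scheme* is one whose resolvents are all proximal mappings. A scheme is *continuous* if each of its resolvents, evaluated at any fixed point of $H$, depends continuously on the type.

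**Algorithm 3.2** (Unicast algorithm with lap-dependent operators)**.**

Step 0. Choose any starting lap $n$ and any $x_n^{(0)}\in H$.

Step 1. For $i=1,\dots,K$, user $i$ computes and forwards
$$x_n^{(i)}:=\big(\mathrm{Id}+\alpha_nA_n^{(i)}(\theta_i)\big)^{-1}x_n^{(i-1)}.$$

Step 2. Put $x_{n+1}^{(0)}:=x_n^{(K)}$, increase $n$ by one, and return to Step 1.

Step (1.1) is the case $A_n^{(i)}=A^{(i)}+N_{C^{(i)}}$, where $N_{C^{(i)}}$ is the normal cone operator.

**Problem 3.3.** Given a *rule* $F\colon D\to H$, where $D\subset\Theta$, find a scheme such that
$$\max_{i\in I}\|x_n^{(i)}-F(\theta)\|\to0\tag{3.1}$$
for every $\theta\in D$ and every choice in Step 0.

Such a scheme *computes* $F$. It has *error* $O(r_n)$ if the left side of (3.1) is $O(r_n)$ in every run. Allowing any starting lap ensures that the ring recovers when types change. By (A3), condition (3.1) also gives strong convergence of the weighted means used in [12].

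### 3.2. Convergence Analysis

Most of our schemes have the form
$$A_n^{(i)}(t)\,x=\mu_nx+\omega_n^{(i)}(t)J_nx+b_n,\qquad 0<\mu_n\le1,\quad|\omega_n^{(i)}(t)|\le1,\quad\|b_n\|\le1.\tag{3.2}$$
Here $J_n$ is a quarter turn on a plane and is zero on its orthogonal complement. These operators are strongly monotone, and only the scalar $\omega_n^{(i)}(t)$ depends on private data.

**Theorem 3.4.** *Let $\dim H\ge2$, let the $\Theta_i$ be compact metric spaces, and let $F\colon D\to H$. The following are equivalent.*

(a) *A continuous scheme computes $F$.*

(b) *$F$ is the pointwise limit on $D$ of a sequence of continuous maps $\Theta\to H$.*

(c) *A continuous scheme of the form (3.2) computes $F$.*

*If $\dim H=\infty$, they are also equivalent to:*

(d) *A continuous utility scheme computes $F$.*

The next theorem allows rings of unknown size. Let $X$ be any set of types. For a bounded function $h\colon X\to\mathbb R$ and $\theta\in X^K$, put $\sigma_h(\theta):=\sum_{i=1}^Kh(\theta_i)$. A *polynomial rule* is a finite sum of terms $\sigma_{h_1}\cdots\sigma_{h_p}w$, where $p\ge0$ and $w\in H$. It is defined for all $K$ at once.

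**Theorem 3.5.** *Let $\dim H\ge2$, and let $(F_m)_{m\ge1}$ be polynomial rules. There are operators of the form (3.2), independent of $i$ and $K$, with the following property. For every $K$ and every $\theta\in X^K$ for which $F(\theta):=\lim_mF_m(\theta)$ exists, (3.1) holds in every run. Each $\omega_n$ is zero or a multiple of a function $h$ occurring in some $F_m$.*

In the remaining two theorems, $H=\mathbb R^d$, $K\ge2$, and $\kappa$ is given by (1.2).

**Theorem 3.6.** *Let $d\ge2$ and let $\Theta$ be finite. Every $F\colon\Theta\to\mathbb R^d$ is computed with error $O(n^{-1/(2\kappa)})$ by a scheme of affine strongly monotone operators. For $\alpha_n=(n+1)^{-1/2}$, their coefficients are uniformly bounded.*

**Theorem 3.7.** *For every $d\ge1$ and $K\ge2$, there are finite type sets and a nonempty open set of rules $F\colon\Theta\to\mathbb R^d$ with the following properties.*

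(i) *No utility scheme computes $F$. If $d=1$, no scheme computes $F$.*

(ii) *If $d\ge2$ and a scheme computes $F$ with error $O(r_n)$, where $(r_n)$ is positive and nonincreasing, then $\sum_nr_n^{2\kappa}=\infty$.*

Theorem 3.7 concerns the whole sequence of transmitted points. It makes no assertion about means or selected subsequences. The constant in Theorem 3.6 depends on $\Theta$ and $F$, and we make no claim about the cost of constructing the schemes.

### 3.3. Lemmas and Proofs of Theorems 3.4 and 3.5

**Lemma 3.8.** *Fix a profile, divide the laps into consecutive finite stages, and let $z_m\to z$. Suppose that, for all large $m$,*

(i) *the composite map of stage $m$ is $\frac12$-Lipschitz;*

(ii) *the run that enters stage $m$ at $z_m$ stays within $1/m$ of $z_m$ throughout that stage.*

*Then all transmitted points converge to $z$ in every run.*

*Proof.* Let a run enter stage $m$ at $y_m$. Then $\|y_{m+1}-z_m\|\le\frac12\|y_m-z_m\|+1/m$, so $y_m\to z$. By nonexpansiveness, every point transmitted in stage $m$ is within $\|y_m-z_m\|+1/m$ of $z_m$. □

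*Proof of Theorem 3.5.* We construct stage $m$ so that the hypotheses of Lemma 3.8 hold with $z_m=F_m(\theta)$ whenever $K\le m$. The estimates below are uniform over these profiles, with constants that may depend on $m$.

*Step 1: three motions.* Let $G(t)x$ be one of
$$-w,\qquad-s\,h(t)Jx,\qquad\gamma x,$$
where $w\in H$, $s\in\mathbb R$, $\gamma>0$, and $J$ is a quarter turn as in (3.2). In each case, the flows of $\dot x=-G(t)x$ for different types commute. If every user follows its flow for unit time, the result is, respectively,
$$x\mapsto x+Kw,\qquad x\mapsto e^{s\sigma_h(\theta)J}x,\qquad x\mapsto e^{-K\gamma}x.\tag{3.3}$$

To imitate such a motion, take consecutive laps whose step sizes have a large sum $\Sigma$. This is possible by (A3). In these laps, put
$$A_n^{(i)}(t):=\Sigma^{-1}\big(G(t)+\Sigma^{-1}\mathrm{Id}\big).$$
For large $\Sigma$, this has the form (3.2). Let $s_n:=\alpha_n/\Sigma\le1/\Sigma$. On bounded sets, the resolvent in lap $n$ differs by $O(s_n/\Sigma)$ from the user's flow over time $s_n$. Resolvents are nonexpansive and $\sum s_n=1$, so the accumulated error at every intermediate step is $O(1/\Sigma)$.

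Thus each motion, together with its intermediate points, can be imitated as accurately as we wish. By Proposition 2.1(i), the imitation of the third motion has Lipschitz constant at most $\prod_n(1+s_n\gamma)^{-1}\le(1+\gamma)^{-1}$.

*Step 2: multiplication.* Suppose that a sequence of motions of the first two kinds has as its product the translation $W$ by a vector $u(\theta)$ in the plane of $J$. The reversed sequence of inverse motions produces $W^{-1}$. With $Q:=e^{s\sigma_hJ}$, the product
$$(QWQ^{-1})(Q^{-1}W^{-1}Q)$$
is the translation by $(Q-Q^{-1})u=2\sin(s\sigma_h)Ju$.

Consider a term $\sigma_{h_1}\cdots\sigma_{h_p}w$ of $F_m$, and choose a plane containing $w$. Start from the translation by $K\gamma(2s)^{-p}(-J)^pw$, and apply the preceding operation for $h_1,\dots,h_p$. We obtain the translation by
$$K\gamma\prod_{l=1}^p\frac{\sin(s\sigma_{h_l})}{s}\,w.$$
Do this for all terms of $F_m$, and finish with the third motion in (3.3). The resulting *block* has the product
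$$x\mapsto e^{-K\gamma}\big(x+K\gamma(F_m(\theta)+O(s^2))\big).$$
It moves $z_m$ by $O(\gamma s^2+\gamma^2)$. The number of motions in the block is independent of $s$ and $\gamma$.

*Step 3: the stage.* Choose $s>0$ small, then $\gamma\in(0,1]$ small, and finally imitate the motions sufficiently accurately. We can arrange that the actual block is $(1+\gamma)^{-1}$-Lipschitz, moves $z_m$ by at most $\gamma/(4m)$, and keeps the run from $z_m$ within $1/(2m)$ of $z_m$.

Let stage $m$ consist of $\lceil1/\gamma\rceil$ such blocks. Its Lipschitz constant is at most $1/2$. The run from $z_m$ is within
$$\frac{\gamma}{4m}\sum_{l\ge0}(1+\gamma)^{-l}\le\frac1{2m}$$
of $z_m$ at the end of each block, and hence within $1/m$ at all times. Lemma 3.8 applies. □

*Remark.* The projections in (1.1) may be retained if $F(\theta)$ is interior to each closed convex set $C^{(i)}$. Indeed, a late part of a run constructed above is then also a run for the operators $A_n^{(i)}+N_{C^{(i)}}$. All runs for those operators approach one another, because $\sum_n\alpha_n\mu_n=\infty$.

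*Proof of Theorem 3.4.* Clearly (c) and (d) each imply (a). For a continuous scheme started at the origin in lap zero, $x_n^{(K)}$ is continuous in $\theta$. Thus (a) implies (b).

Assume (b). By products of partitions of unity, every continuous map $\Theta\to H$ is a uniform limit of maps of the form
$$F_m(\theta)=\frac1L\sum_{l=1}^L\Big(\prod_{i\in I}\chi_{l,i}(\theta_i)\Big)w_l,\tag{3.4}$$
with continuous $\chi_{l,i}\colon\Theta_i\to[0,1]$. Hence we can choose maps (3.4), with data depending on $m$, that converge to $F$ on $D$. Let $X$ be the disjoint union of the $\Theta_i$, and extend each $\chi_{l,i}$ by zero. Then (3.4) is a polynomial rule, and Theorem 3.5 gives (c).

Now let $\dim H=\infty$. For stage $m$, choose a unit vector $e$ orthogonal to all $w_l$ in (3.4), and write $x=y+\xi e$ with $y\perp e$. Round $l$ takes two laps. In the first, user 1 replaces $\xi$ by $r\chi_{l,1}(\theta_1)$, and each user $i\ge2$ multiplies $\xi$ by $\chi_{l,i}(\theta_i)$. In the second, user 1 applies
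$$(y,\xi)\mapsto\Big((1-\gamma)y+\frac\gamma r\xi w_l,\ \frac\xi2+\frac\gamma r\langle w_l,y\rangle\Big),$$
and the others apply the identity. If $\gamma\le1/2$ and $2\gamma\|w_l\|^2\le r^2$, all these affine maps have self-adjoint linear parts between $0$ and $\mathrm{Id}$. They are proximal mappings by Proposition 2.1(ii).

Round $l$ sends $y$ to $(1-\gamma)y+\gamma\prod_i\chi_{l,i}(\theta_i)w_l$. A cycle through all $L$ rounds therefore sends $y-F_m(\theta)$ to
$$(1-\gamma)^L(y-F_m(\theta))+O(\gamma^2).$$
Through any number of cycles, the run from $F_m(\theta)$ satisfies $y-F_m(\theta)=O(\gamma)$ and $\xi=O(r+\gamma/r)$. Choose $r$ and then $\gamma$ so that Lemma 3.8(ii) holds. Each round erases the incoming $\xi$, so sufficiently many cycles also give Lemma 3.8(i). This proves (d). □

### 3.4. Lemma and Proof of Theorem 3.6

From now on, $\Theta$ is finite. A *word* is a finite sequence of *letters* $g_1,\dots,g_N$, each of which is a rigid motion depending on one user's type. Its *partial products* are $g_k\cdots g_1$, and its *product* is $g_N\cdots g_1$.

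**Lemma 3.9.** *Let $r$ be sufficiently small, and let $w\colon\Theta\to B_r$. The translation by $w(\theta)$ is the product of a word of length $O(r^{-\kappa})$ whose letters are rotations or translations of size at most $r$, and whose partial products are $\mathrm{Id}+O(r)$. The constants are independent of $r$ and $w$.*

*Proof.* Fix $t\in\Theta$. For nonempty $S\subset I$, let $\chi_S(\theta)$ be $1$ if $\theta_i=t_i$ for all $i\in S$, and $0$ otherwise. Let $g$ have size at most $r$. We claim that $g^{\chi_S}$ has a word of the stated kind, of length $O(r^{-j})$, in each of these cases:

- $d=2$, $g$ is a translation, and $\#S\le j+1$;
- $d\ge3$, $g$ is a rotation or translation, and $\#S\le2^j$.

If $S$ is a singleton, one letter suffices. Otherwise, put $M:=\lceil2/r\rceil$. By Proposition 2.3, $g=[a,b]^M$, where $a$ and $b$ have size at most $r$. Partition $S$ into nonempty sets $S'$ and $S''$. Take $S'$ to be a singleton if $d=2$, and take both sets of size at most $2^{j-1}$ if $d\ge3$. Then
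$$g^{\chi_S}=\big[a^{\chi_{S'}},b^{\chi_{S''}}\big]^M.$$
Substitute the words given by induction on $j$. When $d=2$, the rotation $a^{\chi_{S'}}$ is a single letter. The length grows by a factor of at most $4M$. Each partial product consists of a power of $[a,b]$ of size at most $r$, at most three complete subwords, and a partial product of one subword. It is therefore $\mathrm{Id}+O(r)$.

Finally, take $S=I$, $j=\kappa$, and $g$ equal to translation by $w(t)$. Concatenate these words over all $t\in\Theta$. □

*Proof of Theorem 3.6.* Let $\varphi:=\beta r^\kappa$ and $\rho:=1-\varphi^2$, where $\beta\in(0,1]$ will be fixed below. Split each letter in Lemma 3.9 into $\lceil r/\varphi\rceil$ equal parts. Assign one lap to each part, with the identity assigned to the other users. After padding with identities, any $w\colon\Theta\to B_r$ is realized in exactly
$$N:=K\lceil c_1r^{1-\kappa}/\varphi\rceil$$
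steps $x\mapsto Q_kx+b_k$ of size at most $\varphi$. Here $c_1\ge1$ is independent of $\beta$, $r$, and $w$. Since $N\varphi^2\le2Kc_1\beta r$, we can fix $\beta$ so that, for all small $r$,
$$N\varphi^2\le r,\qquad(\rho^{-N}-1)|F|\le r.$$

Take $w:=(\rho^{-N}-1)F$, and let step $k$ of the block be
$$T_kx:=\rho Q_kx+\rho^kb_k.$$
This is the resolvent of the affine operator $T_k^{-1}-\mathrm{Id}$. That operator is strongly monotone, with modulus at least $\rho^{-1}\cos\varphi-1>0$, and its coefficients are $O(\varphi)$. Dividing it by the current step size defines the scheme.

The product $T_k\cdots T_1$ is $\rho^k$ times the corresponding partial product of the word. Consequently,
$$T_N\cdots T_1x=F(\theta)+\rho^N(x-F(\theta)),$$
and the run from $F(\theta)$ stays within $O(r)$ of $F(\theta)$ during the block.

Fix a large $k_0$. For a block that begins after $k$ steps in total, choose $r$ so that $\varphi^2=1/(k+k_0)$. Its length is at most $k+k_0$. The contraction factor at the $l$th step overall is at most $1-1/(l+k_0)$. Thus, in every run, the error at block ends is $O(1/k)$. By nonexpansiveness, the error inside blocks is $O(1/k+r)=O(k^{-1/(2\kappa)})$. Finally, $\varphi=O(n^{-1/2})$ in lap $n$, which gives the assertion about coefficients. □

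### 3.5. Lemmas and Proof of Theorem 3.7

We show that the resolvents of a convergent scheme are close to rigid motions. Their nonrigid parts contribute, to leading order, a sum of one-user terms. Any interaction among all $K$ users must therefore come from the rigid motions, and we bound how quickly those can produce it.

Fix a simplex containing $B_6$, with vertices $v_0,\dots,v_d$.

**Lemma 3.10.** *There are finite type sets and a rule $V\colon\Theta\to\{v_0,\dots,v_d\}$ with these properties.*

(H1) *When one coordinate of $\theta$ varies and the others are fixed, $V$ takes all its $d+1$ values equally often.*

(H2) *For every $\theta$ and $j$, there is $\theta'$ such that $V=v_j$ at every profile obtained from $\theta$ by replacing a nonempty set of coordinates by those of $\theta'$.*

*Proof.* Let $\theta_i=(s_i,t_i)\in\mathbb Z_{d+1}\times\mathbb Z_q$. Choose $h\colon\mathbb Z_q^K\to\mathbb Z_{d+1}$ uniformly at random, and set
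$$V(\theta):=v_{s_1+\dots+s_K+h(t)}.$$
Then (H1) always holds. For (H2), try $\theta_i'=(s_i,t_i+a)$ with $a=1,\dots,q-1$. These trials use disjoint sets of arguments of $h$, and each succeeds with probability $(d+1)^{1-2^K}$. Hence (H2) fails with probability at most
$$(d+1)q^K\big(1-(d+1)^{1-2^K}\big)^{q-1},$$
which is less than one for large $q$. □

Fix such a rule $V$. In the next three lemmas, the constants in $O(\cdot)$ and $\lesssim$, and the meaning of "sufficiently small", depend only on $d$, $K$, and $V$.

**Lemma 3.11.** *Let $T$ be a resolvent. Suppose that $\|Tp_j-p_j\|\le2r$ for $j=0,\dots,d$, where $r$ and all $\|p_j-v_j\|$ are sufficiently small. Put*
$$L_j(z):=\|z-p_j\|^2-\|Tz-Tp_j\|^2\ge0,\qquad\varepsilon:=\max_{j,l}L_j(p_l).$$
*There is a rigid motion $Rz=Qz+b$ such that, for all $z\in B_4$,*
$$\|Tz-z\|\lesssim r,\qquad\|Tz-Rz\|\lesssim\varepsilon,\qquad\|Q-\mathrm{Id}\|^2\lesssim\varepsilon,\qquad\varepsilon\lesssim\sum_jL_j(z).$$
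*If $d=1$ or $T$ is a proximal mapping, we can take $Q=\mathrm{Id}$.*

*Proof.* Clearly $\varepsilon\lesssim r$. Let $z\mapsto Mz+b$ be the affine map that agrees with $T$ at the $p_j$. Then $\|M-\mathrm{Id}\|+\|b\|\lesssim r$. The quadratic form $q(x):=\|x\|^2-\|Mx\|^2$ takes values in $[0,\varepsilon]$ on the edges $p_j-p_l$. These values determine $q$, so $\|\mathrm{Id}-M^{\mathsf T}M\|\lesssim\varepsilon$.

Polar decomposition gives $Q\in SO(d)$ with $\|M-Q\|\lesssim\varepsilon$. Inequality (2.1), applied to the pairs $p_j,p_l$, gives $\|M-\mathrm{Id}\|^2\lesssim\varepsilon$. This proves the third estimate.

For $z\in B_4$, put $e:=Tz-Mz-b$. Then
$$0\le L_j(z)=q(z-p_j)-2\langle M^{\mathsf T}e,z-p_j\rangle-\|e\|^2.\tag{3.5}$$
The convex hull of the vectors $z-p_j$ contains $B_1$. Hence $\|M^{\mathsf T}e\|\lesssim\varepsilon$, and so $\|e\|\lesssim\varepsilon$. The first two estimates follow.

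The barycentric coordinates $\lambda_j$ of $z$ with respect to the $p_j$ are bounded below by a positive constant. Averaging (3.5) gives
$$\sum_j\lambda_jL_j(z)=\sum_{j<l}\lambda_j\lambda_l\,q(p_j-p_l)-\|e\|^2\gtrsim\varepsilon,$$
because $\|e\|^2\lesssim r\varepsilon$. This is the fourth estimate.

If $T$ is a proximal mapping, it is a gradient, so its circulation around each coordinate unit circle vanishes. Since $\|e\|\lesssim\varepsilon$, we obtain $M-M^{\mathsf T}=O(\varepsilon)$. Together with $M^{\mathsf T}M=\mathrm{Id}+O(\varepsilon)$ and $M=\mathrm{Id}+O(r)$, this gives $M=\mathrm{Id}+O(\varepsilon)$. We may then replace $Q$ by $\mathrm{Id}$. For $d=1$, the group $SO(d)$ is trivial. □

**Lemma 3.12.** *Let $d\ge2$ and let $\eta>0$ be sufficiently small. Consider a word in which every product of consecutive letters is within $\eta$ of $\mathrm{Id}$, for every profile. Let $Q_k$ be the linear part of letter $k$, and put $\ell:=\sum_k|Q_k-\mathrm{Id}|$. The product $G$ of the word satisfies*
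$$|G^{[K]}|\lesssim\eta^2+\eta^\kappa\ell.$$

*Proof.* Say that a subword has *level $0$* if the sum of its $|Q_k-\mathrm{Id}|$ is at most $2\eta$. It has *level $j+1$* if it is a concatenation of at most $\lceil1/\eta\rceil$ subwords of level $j$. We only use levels $j\le\kappa-1$. For $s\ge1$, define
$$\mathcal N_s(f):=\sum_{m=0}^K\eta^{-\lceil m/s\rceil}|f^{[m]}|.$$
By Subsection 2.3, $\mathcal N_s(fg)\lesssim\mathcal N_s(f)\mathcal N_s(g)$.

*Step 1: a product $a$ of level $j$ satisfies $\mathcal N_{2^j}(a)\lesssim1$.*

For level $0$, write the letters as $\mathrm{Id}+q_k+t_k$, where $q_k$ contains the block $Q_k-\mathrm{Id}$ and $t_k$ contains the translation column. The partial products satisfy
$$G_k=\mathrm{Id}+\sum_{l\le k}t_l+\sum_{l\le k}q_lG_{l-1}.$$
Only the last sum has components of order at least two. The components of orders zero and one contribute $O(1)$ to $\mathcal N_1(G_k)$, since $G_k=\mathrm{Id}+O(\eta)$. Thus
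$$\mathcal N_1(G_k)\lesssim1+\sum_{l\le k}\frac{|Q_l-\mathrm{Id}|}{\eta}\,\mathcal N_1(G_{l-1}),$$
and the discrete Gronwall inequality proves the claim.

For the induction step, put $s:=2^j$. Let $a_1,\dots,a_M$ be consecutive products of level $j$, with $M\le\lceil1/\eta\rceil$. Define
$$G_k:=a_k\cdots a_1,\qquad P_k:=\sum_{m\le s}G_k^{[m]},\qquad b_k:=P_k^{-1}a_kP_{k-1},$$
where $P_0=G_0=\mathrm{Id}$. The function $P_k-\mathrm{Id}$ is $O(\eta)$ and has degree at most $s$. The Neumann series shows that $P_k$ is invertible and that $\mathcal N_s(P_k^{\pm1})\lesssim1$. Hence $\mathcal N_s(b_k)\lesssim1$.

We have $G_k-G_{k-1}=a_k-\mathrm{Id}+O(\eta^2)$, and the components of $a_k$ of order greater than $s$ are $O(\eta^2)$. Therefore $P_k-P_{k-1}=a_k-\mathrm{Id}+O(\eta^2)$, which gives $b_k=\mathrm{Id}+O(\eta^2)$. Combining the two bounds on $b_k$, we get
$$|(b_k-\mathrm{Id})^{[m]}|\lesssim\eta^{\max\{2,\lceil m/s\rceil\}}\le\eta^{1+\lceil m/(2s)\rceil}.$$
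Thus $\mathcal N_{2s}(b_k-\mathrm{Id})\lesssim\eta$. Since $G_M=P_Mb_M\cdots b_1$, it follows that
$$\mathcal N_{2s}(G_M)\lesssim(1+O(\eta))^M\lesssim1.$$

*Step 2: a stronger bound when $d=2$.*

Identify the plane with $\mathbb C$. The linear part $Q$ of any subword is multiplication by $e^{\mathrm i\Phi}$, where $\Phi$ is the sum of the letters' angles, each taken in $[-2\eta,2\eta]$. All partial sums stay within $2\eta$ of $2\pi\mathbb Z$, so $|\Phi|\le2\eta$. Since $\Phi$ has degree at most one, the exponential series gives
$$|Q^{[m]}|\lesssim\eta^m.\tag{3.6}$$
We claim that the translation part $b$ of a product of level $j$ satisfies
$$|b^{[m]}|\lesssim\eta^{\max\{1,m-j\}}.\tag{3.7}$$
For $j=0$, this follows from Step 1 and $|b|\le\eta$.

For the induction step, let $z\mapsto A_kz+b_k$, $k\le M\le\lceil1/\eta\rceil$, be consecutive products of level $j$. Starting from $t_0=p_0=0$, put
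$$t_k:=A_kt_{k-1}+b_k,\qquad p_k:=\sum_{m\le j+1}t_k^{[m]},\qquad c_k:=A_kp_{k-1}+b_k-p_k.$$
Both $t_k$ and $p_k$ are $O(\eta)$. We have $t_k-t_{k-1}=b_k+O(\eta^2)$, so (3.7) gives $p_k-p_{k-1}=b_k+O(\eta^2)$. Hence $c_k=O(\eta^2)$. Together with (3.6) and (3.7), this yields
$$|c_k^{[m]}|\lesssim\eta^{\max\{2,m-j\}}.$$
By (3.6), the same bound holds for $A_M\cdots A_{k+1}c_k$. The identity
$$t_M=p_M+\sum_{k=1}^MA_M\cdots A_{k+1}c_k$$
now proves (3.7) at level $j+1$.

*Step 3: conclusion.*

Every product $a$ of level $\kappa-1$ has $|a^{[K]}|\lesssim\eta^2$. For $d\ge3$, this follows from Step 1 and $2^{\kappa-1}<K$. For $d=2$, it follows from Step 2.

Cutting greedily, we split the whole word into at most $1+\ell/\eta$ subwords of level $0$, and hence into $O(1+\eta^{\kappa-2}\ell)$ subwords of level $\kappa-1$. Appending one of these, with product $a$, changes the partial product by $a-\mathrm{Id}+O(\eta^2)$. It therefore changes the component of order $K$ by $O(\eta^2)$. Summing proves the lemma. □

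Now fix a scheme and number its steps consecutively. Let $T_k^\theta$ be the resolvent at step $k$; it depends on one coordinate of $\theta$. Let $x_k^\theta:=T_k^\theta\cdots T_1^\theta(0)$, and define
$$\mathcal D(a,b):=\max_{\theta\in\Theta}\ \max_{y\in B_2}\|T_b^\theta\cdots T_{a+1}^\theta y-y\|.$$

**Lemma 3.13.** *There are positive constants $\delta\le1$, $\eta_0\le1$, and $\Lambda$ with the following property. Let $|F-V|\le\delta$ and $0<\eta\le\eta_0$. Suppose that $\|x_k^\theta-F(\theta)\|\le r:=\eta/\Lambda$ for all $\theta$ and all $k\ge a$. If $b>a$ is the first index with $\mathcal D(a,b)\ge\eta$, then $d\ge2$, the scheme is not a utility scheme, and*
$$\mathcal D(a,b)\le2\eta,\qquad b-a\gtrsim\eta^{1-2\kappa}.$$

*Proof.* Throughout, $\delta$ and $\eta_0$ are small and $\Lambda$ is large. The implicit constants do not depend on their final choice.

Fix a step $k>a$ and a type of the acting user. By (H1) and $K\ge2$, for each $j$ there is a profile $\theta$ having this type and satisfying $V(\theta)=v_j$. Use its point $x_{k-1}^\theta$ as $p_j$ in Lemma 3.11. We obtain rigid motions $R_k^\theta$, with linear parts $Q_k^\theta$, that depend only on the acting user's type. Let $\varepsilon_k$ be the largest of the corresponding numbers $\varepsilon$. If $d=1$ or the scheme is a utility scheme, take all $Q_k^\theta=\mathrm{Id}$.

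One step moves points of $B_4$ by $O(r)$. Thus $\mathcal D(a,k)\le2\eta$ for $a\le k\le b$. For $y\in B_2$, write
$$y_k^\theta:=T_k^\theta\cdots T_{a+1}^\theta y,\qquad G_k^\theta:=R_k^\theta\cdots R_{a+1}^\theta,$$
and put
$$E:=\sum_{a<k\le b}\varepsilon_k,\qquad\tau:=|G_b^{[K]}|,\qquad\nu:=r+\delta\eta+\eta^2.$$

*Step 1: loss of distance controls $E$.* Define
$$L_k^\theta(z):=\|z-x_{k-1}^\theta\|^2-\|T_k^\theta z-x_k^\theta\|^2\ge0,\qquad\Delta^\theta(y):=\sum_{a<k\le b}L_k^\theta(y_{k-1}^\theta).$$
The sum telescopes, and
$$\Delta^\theta(y)=\|y-x_a^\theta\|^2-\|y_b^\theta-x_b^\theta\|^2=2\langle y-V(\theta),y-y_b^\theta\rangle+O(\nu).\tag{3.8}$$
The map $S\colon y\mapsto y_{k-1}^\theta$ is nonexpansive. Also $S(B_2)\supset B_1$: for $z\in B_1$, apply Brouwer's theorem to the self-map $y\mapsto z+y-Sy$ of $B_2$. The area formula therefore gives
$$\int_{B_2}L_k^\theta(Sy)\,dy\ge\int_{B_1}L_k^\theta(z)\,dz.$$
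By Lemma 3.11, $\varepsilon_k\lesssim\sum_\theta L_k^\theta(z)$ for every $z\in B_1$. Hence
$$E\lesssim\mathcal P:=\sum_\theta\int_{B_2}\Delta^\theta(y)\,dy\lesssim\eta.\tag{3.9}$$

*Step 2: the nonrigid parts add.* The map $u_k^\theta:=\mathrm{Id}-(R_k^\theta)^{-1}T_k^\theta$ is monotone and Lipschitz, and it is $O(\varepsilon_k)$ on $B_4$. Since $T_kz=R_kz-Q_ku_k(z)$, we have, suppressing $\theta$,
$$y_k=G_ky-\sum_{a<l\le k}Q_k\cdots Q_l\,u_l(y_{l-1})=G_ky+O(E).\tag{3.10}$$
By (3.9), every $G_k$ is $\mathrm{Id}+O(\eta)$. So is every product of consecutive motions $R_l$.

In (3.10), replace $Q_b\cdots Q_l$ by $\mathrm{Id}$ and $u_l(y_{l-1})$ by $u_l(y)$. Proposition 2.2 gives
$$y_b^\theta=G_b^\theta y-\sum_{a<l\le b}u_l^\theta(y)+e^\theta(y),\qquad\int_{B_2}\|e^\theta(y)\|\,dy\lesssim\eta E\lesssim\eta^2.\tag{3.11}$$
For fixed $y$, the sum in (3.11) has degree at most one in $\theta$.

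*Step 3: loss of distance requires a component of order $K$.* This step adapts the parity argument of Minsky and Papert [16]. Let $\lambda^\theta(y)$ be the barycentric coordinate of $y$ belonging to the vertex $V(\theta)$. It is bounded below by a positive constant on $B_2$. By (H1), the function
$$\theta\mapsto\lambda^\theta(y)\big(y-V(\theta)\big)$$
has sum zero in each coordinate of $\theta$. It is therefore orthogonal to every function of degree less than $K$.

Multiply (3.8) by $\lambda^\theta(y)$, sum over $\theta$, substitute (3.11), and integrate. Since $\Delta^\theta\ge0$, we obtain
$$E\lesssim\mathcal P\lesssim\nu+\tau.\tag{3.12}$$

*Step 4: the rigid part moves little.* By (3.8) and (3.10),
$$\Delta^\theta(y)=\|y-V(\theta)\|^2-\|G_b^\theta y-V(\theta)\|^2+O(\nu+E).$$
The difference of squares is an affine function of $y$. Its gradient has norm $2\|G_b^\theta V(\theta)-V(\theta)\|$, and its $L^1(B_2)$ norm is $O(\nu+\tau)$ by (3.12). Hence
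$$\|G_b^\theta V(\theta)-V(\theta)\|\lesssim\nu+\tau\quad\text{for all }\theta.\tag{3.13}$$

Fix $\theta$ and $j$, and choose $\theta'$ by (H2). Take the alternating sum of $G_bv_j-v_j$ over the $2^K$ ways of mixing $\theta$ and $\theta'$. Components of order less than $K$ cancel, so this sum is $O(\tau)$. By (3.13), every term other than the one at $\theta$ is $O(\nu+\tau)$. Thus $\|G_b^\theta v_j-v_j\|\lesssim\nu+\tau$ for all $\theta$ and $j$.

The ball $B_2$ lies in the simplex. Therefore (3.10) and (3.12) give
$$\eta\le\mathcal D(a,b)\lesssim\frac\eta\Lambda+\delta\eta+\eta^2+\tau.$$
Choose $\Lambda$ large and $\delta,\eta_0$ small. Then $\tau\gtrsim\eta$.

*Step 5: counting steps.* If all $Q_k^\theta$ were the identity, $G_b$ would have degree at most one, and $\tau$ would be zero. Hence $d\ge2$ and the scheme is not a utility scheme.

Apply Lemma 3.12 with a constant multiple of $\eta$. For small $\eta_0$, it gives
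$$\ell:=\sum_{a<k\le b}|Q_k-\mathrm{Id}|\gtrsim\eta^{1-\kappa}.$$
On the other hand, the Cauchy–Schwarz inequality, Lemma 3.11, and (3.9) give
$$\ell^2\lesssim(b-a)E\lesssim(b-a)\eta.$$
Thus $b-a\gtrsim\eta^{1-2\kappa}$. □

*Proof of Theorem 3.7.* Let $|F-V|<\delta$. Then $\|F(\theta)\|\ge5$ for every $\theta$. Suppose that a scheme computes $F$.

(i) Take $\eta=\eta_0$, and let $a$ be the end of a sufficiently late lap. The run that starts at the origin after step $a$ converges to $F(\theta)$. Hence $\mathcal D(a,b)\ge\eta$ for some $b$, and Lemma 3.13 proves (i).

(ii) Suppose that the error is $O(r_n)$ and $\sum_nr_n^{2\kappa}<\infty$. Since $\Theta$ is finite, we may rescale $(r_n)$ so that the runs $x_k^\theta$ have error at most $r_n$ in lap $n$, for all $\theta$.

For large $l$, consider the window of laps $2^l+1,\dots,2^{l+1}$, and put $\eta:=\Lambda r_{2^l}$. Cut its steps into successive blocks, ending a block when its displacement $\mathcal D$ first reaches $\eta$. By Lemma 3.13, there are $O(2^l\eta^{2\kappa-1})$ complete blocks and at most one incomplete block. Each block moves points of $B_2$ by at most $2\eta$, also at intermediate steps. As long as a run stays in $B_2$, its displacement during the window is therefore
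$$O\big(2^lr_{2^l}^{2\kappa}+r_{2^l}\big).$$
The first terms are summable in $l$ by Cauchy's condensation test. It follows that $r_{2^l}=O(2^{-l/(2\kappa)})$, so the second terms are summable too.

A run started at the origin at the beginning of a sufficiently late window thus never leaves $B_1$. It cannot converge to $F(\theta)$, a contradiction. □

## 4. Application to network resource allocation problem

We now remove concavity and convexity from Problem 1.1. The following formulation includes sigmoidal utilities, step utilities, and discrete feasible sets.

**Problem 4.1.** Let $d\ge2$. Let each $C^{(i)}\subset\mathbb R^d$ be compact, and let $\mathcal U^{(i)}\colon C^{(i)}\to\mathbb R$ be upper semicontinuous. Assume that $\sum_i\mathcal U^{(i)}$ has a unique maximizer $x^*$ over $\bigcap_iC^{(i)}$. Find $x^*$.

**Corollary 4.2.** *For each $d\ge2$, there is a single scheme of the form (3.2), independent of $i$ and $K$, whose transmitted points converge to $x^*$ for every instance of Problem 4.1, from every starting point and lap.*

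*Proof.* Let $X$ be the set of pairs $(\mathcal U,C)$ of the stated kind. Choose a finite $1/m$-net $Z_m$ of $B_m$. For $z\in Z_m$, let $h_{m,z}(\mathcal U,C)$ be
$$\max\{\mathcal U(y):y\in C,\ \|y-z\|\le1/m\},$$
truncated to $[-m,m]$, where $\max\emptyset=-\infty$. Put $s_z:=\sigma_{h_{m,z}}$ and
$$\Phi_m:=\frac{\sum_{z\in Z_m}e^{\beta_ms_z}z}{\sum_{z\in Z_m}e^{\beta_ms_z}},\qquad\beta_m:=m^2+m\log\#Z_m.$$

Fix an instance, with optimal value $\mathcal U^*$. For large $m$, a net point near $x^*$ has $s_z\ge\mathcal U^*$. The points with $s_z<\mathcal U^*-1/m$ then have total weight at most $e^{-m}$ in $\Phi_m$, and their norms are at most $m$.

The utilities of the instance are bounded above. For large $m$, no truncation is therefore active at a remaining point $z$. Such a point is within $1/m$ of points $y_i\in C^{(i)}$ with $\sum_i\mathcal U^{(i)}(y_i)\ge\mathcal U^*-1/m$. By compactness, upper semicontinuity, and uniqueness, the remaining points converge uniformly to $x^*$. Hence $\Phi_m\to x^*$.

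By the Weierstrass theorem, some polynomial $F_m$ in $(s_z)_{z\in Z_m}$ is within $1/m$ of $\Phi_m$ whenever $K\le m$. Apply Theorem 3.5. □

In this corollary the feasible sets enter through the operators (3.2). The limit is feasible, but the intermediate points need not be.

**Corollary 4.3.** *Let $d\ge2$ and $K\ge2$. Suppose that each user's pair $(\mathcal U^{(i)},C^{(i)})$ belongs to a publicly known finite list, and that every profile gives an instance of Problem 4.1. Then $x^*$ can be computed with error $O(n^{-1/(2\kappa)})$. For some lists of polynomial utilities on a common ball, no larger exponent is possible, and no utility scheme computes $x^*$.*

*Proof.* The first assertion follows from Theorem 3.6. For the second, choose an injective rule $F$ in the open set of Theorem 3.7, and a ball containing its range. Give user $i$ of type $t$ the utility
$$\mathcal U_t^{(i)}(x):=-\prod_{\theta\,:\,\theta_i=t}\|x-F(\theta)\|^2.$$
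For a profile $\theta$, the total utility is nonpositive. By injectivity, it vanishes exactly at $F(\theta)$. □

Other allocation criteria are covered by the next statement.

**Corollary 4.4.** *Let $\dim H\ge2$, let the $\Theta_i$ be compact metric spaces, and let $\Gamma\colon\Theta\to2^H$ have compact graph. A continuous scheme of the form (3.2) computes the element of $\Gamma(\theta)$ at every profile where $\Gamma(\theta)$ is a singleton.*

*Proof.* Choose a finite $1/m$-net $\{(\theta^l,z^l)\}$ of the graph. Put
$$w_l(\theta):=\max\{0,\,2/m-\operatorname{dist}(\theta,\theta^l)\},\qquad F_m(\theta):=\frac{\sum_lw_l(\theta)z^l}{\max\{1/m,\sum_lw_l(\theta)\}}.$$
The map $F_m$ is continuous. If $\Gamma(\theta)=\{z\}$, then $F_m(\theta)$ is a convex combination of points $z^l$ with $\operatorname{dist}(\theta,\theta^l)<2/m$. Compactness of the graph gives $F_m(\theta)\to z$. Apply Theorem 3.4. □

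For example, take continuous utilities on a common compact set, drawn from families that are compact in the uniform norm. Corollary 4.4 computes the maximizer of $\min_i\mathcal U^{(i)}$ whenever it is unique. If the set is a product of strategy sets, it likewise computes a unique pure Nash equilibrium. This does not conflict with the impossibility theorem of Hart and Mas-Colell [9], whose dynamics are stationary and let each player move only its own strategy.

## 5. Conclusion

When its operators may vary with the lap number, the unicast resolvent algorithm can compute every pointwise limit of continuous allocation rules on compact type spaces, provided that the dimension is at least two. In finite dimensions this needs nonsymmetric monotone operators, since proximal steps for concave utilities do not suffice. For finite type sets and $K\ge2$, the optimal worst-case exponent for the transmitted points is $1/(2K-2)$ in the plane and $1/(2\lceil\log_2K\rceil)$ in every higher finite dimension. We have not determined the best exponent for each individual rule, or characterized the rules that utility schemes compute in finite dimensions.
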